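# A short proof of the variance bounds for the window-averaged heavy-ball method

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short, self-contained proof of the theorem of Samuelson and Jovanović on the steady-state variance of noisy heavy-ball iterates averaged over a moving window. For strongly convex quadratic problems, the impulse response at the smallest Hessian eigenvalue dominates all others term by term. This yields the bounds before any variance is evaluated. The exact variances at the two extreme eigenvalues then follow from differentiating one geometric sum. The proof uses no Lyapunov equation, no matrix powers, and no closed form at the intermediate eigenvalues. The same representation gives the dependence on the condition number and the variance of the average over the entire history.**

*Index Terms*— **Averaging, convex optimization, heavy-ball method, impulse response, noise amplification.**

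## I. Introduction

The heavy-ball method [1] converges faster than gradient descent on ill-conditioned quadratic problems. It also amplifies additive noise more strongly [2], [3] and can have large transients [4]. Averaging the iterates is a classical way to suppress noise [5], and its effect on momentum methods is studied in [6]–[8].

Samuelson and Jovanović [7] analyzed averaging over a window of fixed length. Their main result [7, Theorem 2] bounds the steady-state variance by the contributions of the extreme Hessian eigenvalues and gives these contributions exactly. Their proof, the only one we know, combines earlier formulas for matrix powers and state covariances to express the variance as a function of time, window length, and two characteristic roots. It then takes a limit and maximizes twice, first over conjugate roots and then over repeated real roots. The intermediate expressions are omitted there because of their length, and both maximizations are left to the reader.

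In this paper, we compare the modes first and evaluate afterwards. One triangle inequality replaces both maximizations, so the general expression is never needed. Only the case of a double root remains, and there the variance is, up to a simple factor, the derivative of a geometric sum. The three terms in the formula of [7] are the three terms of this derivative.

The ingredients are elementary and have precedents. Writing the variance of an average through an impulse response is standard in time-series analysis [9]. The triangle inequality that we use appears in the proof of [4, Lemma 2], where it bounds noiseless transients. The extremal role of equal roots is also studied in [10]. For distinct roots, window variances of an autoregression are known to reduce to first-order ones (see, e.g., [11, Theorem 2]), and our derivative is a double-root counterpart of this reduction. Our contribution is the resulting proof, which does not rely on any of these references.

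Section II describes the setting and Section III states the results. Section IV works through an example, and Section V concludes. The proofs are in the appendix, with the main one in Appendix B.

*Notation:* A prime denotes differentiation with respect to $s$. Empty sums are zero and $0^0=1$. We write $g=\Theta(f)$ if $g/f$ eventually lies between two positive constants.

## II. Motivation and background

Consider the minimization of $f(x)=\frac12x^TQx-q^Tx$ over $\mathbb R^n$, $n\ge2$. The symmetric matrix $Q$ has eigenvalues $0<m=\lambda_1\le\dots\le\lambda_n=L$ and condition number $\kappa:=L/m$. After a translation, $q=0$ and the minimizer is the origin. The noisy heavy-ball method is

$$x^{t+2}=(1+\beta)x^{t+1}-\beta x^t-\alpha Qx^{t+1}+w^t, \tag{1}$$

where $\mathbb E[w^t]=0$ and $\mathbb E[w^t(w^\tau)^T]=I\delta(t-\tau)$. The initial points $x^0,x^1$ are arbitrary, and may be random with finite second moments. For $1\le d\le t$, the averaged output is

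$$z_d^t:=\frac1d\sum_{k=t-d+1}^tx^k .$$

A fixed $d$ gives a moving window, and $d=t$ gives the average over the entire history.

### A. Modal decomposition

The coordinate of $x^t$ along a unit eigenvector of $Q$ with eigenvalue $\lambda$ obeys

$$\hat x^{t+2}=b\,\hat x^{t+1}-\beta\,\hat x^t+\hat w^t,\qquad b:=1+\beta-\alpha\lambda, \tag{2}$$

where $\hat w^t$ is white with unit variance. Let $\mu_1,\mu_2$ be the roots of $\mu^2-b\mu+\beta$.

### B. Convergence rate

As in [7, Section II-B], we use the rate-optimal parameters

$$\alpha=\frac4{(\sqrt L+\sqrt m)^2},\qquad\beta=\rho^2,\qquad\rho=1-\frac2{\sqrt\kappa+1}. \tag{3}$$

Since $\alpha m=(1-\rho)^2$ and $\alpha L=(1+\rho)^2$, the coefficient $b$ decreases from $2\rho$ to $-2\rho$ on $[m,L]$. Thus $b^2\le4\beta$, and

$$|\mu_1|=|\mu_2|=\rho\ \text{ for }\lambda\in[m,L],\qquad
\mu_1=\mu_2=\begin{cases}\rho,&\lambda=m,\\-\rho,&\lambda=L.\end{cases} \tag{4}$$

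### C. Noise amplification

Following [7], we call $V_d^t:=\mathbb E[\|z_d^t\|^2]$ the variance of the averaged output. In an orthonormal eigenbasis of $Q$,

$$V_d^t=\sum_{i=1}^n\hat V_d^t(\lambda_i), \tag{5}$$

where the modal contribution $\hat V_d^t(\lambda_i)\ge0$ is the second moment of the $i$th coordinate of $z_d^t$. The superscript $\infty$ denotes the limit as $t\to\infty$ with $d$ fixed.

## III. Main results

We number the statements as in [7]. The first concerns the expected error. Its original proof is already one line, and we include it only for completeness.

**Theorem 1:** If $\|\mathbb E[x^t]\|\le c\,\theta^t$ for some $\theta\in(0,1)$ and all $t\ge1$, then

$$\|\mathbb E[z_d^t]\|\le c\,\frac{1-\theta^d}{d\,(1-\theta)}\,\theta^{t-d+1},\qquad1\le d\le t.$$

The main theorem describes the variance for a window of fixed length.

**Theorem 2:** For algorithm (1) with parameters (3) and any fixed $d\ge1$, the limit $V_d^\infty$ exists and

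$$\hat V_d^\infty(m)+\hat V_d^\infty(L)\ \le\ V_d^\infty\ \le\ (n-1)\hat V_d^\infty(m)+\hat V_d^\infty(L). \tag{6}$$

Moreover, $\hat V_d^\infty(m)=\Phi_d(\rho)$ and $\hat V_d^\infty(L)=\Phi_d(-\rho)$, where

$$\Phi_d(s):=\frac{(1+s)^2+2s^{d+1}}{d\,(1-s)^4(1+s)^2}-\frac{4s(1+s+s^2)(1-s^d)}{d^2(1-s)^5(1+s)^3}. \tag{7}$$

The statement in [7] does not repeat the choice (3), but its proof uses that choice and the formulas depend on it. For example, $\beta=0$ and $\alpha=2/(L+m)$ give $\hat V_1^\infty(m)=1/(1-\rho^2)$, where $\rho$ is now the rate of gradient descent.

Our comparison of modes uses only $|\mu_1|,|\mu_2|\le\rho$. It therefore also gives $V_d^\infty\le n\,\Phi_d(\rho)$ for *any* $\alpha$ and $\beta$ whose characteristic roots all have modulus at most $\rho<1$. For $d=1$, this is the heavy-ball case of the first bound in [3, Theorem 1].

Theorem 2 implies that a fixed window does not change the order of the product of the variance and the settling time $1/(1-\rho)$.

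**Corollary 1:** In the setting of Theorem 2, with $n$ and $d$ fixed, $V_d^\infty/(1-\rho)=\Theta(\kappa^2)$ as $\kappa\to\infty$.

In contrast, averaging over the entire history drives the variance to zero.

**Theorem 3:** For algorithm (1) with parameters (3), every mode satisfies $t\,\hat V_t^t(\lambda)\to1/(\alpha\lambda)^2$. Hence $V_t^t=\Theta(1/t)$ and

$$\hat V_t^t(m)=\frac1{(1-\rho)^4t}+o(1/t),\qquad\hat V_t^t(L)=\frac1{(1+\rho)^4t}+o(1/t).$$

If $x^0=x^1=0$, then for every mode and all $t\ge1$,

$$\frac{t-1}{(1+\rho)^4t^2}\ \le\ \hat V_t^t(\lambda)\ \le\ \frac{t-1}{(1-\rho)^4t^2}. \tag{8}$$

In [7, Theorem 3], the remainder is also stated to be always negative at $m$ and always positive at $L$. For a zero initial state, (8) confirms the first sign. The second needs a small correction, because only $t-1$ of the $t$ averaged iterates contain noise. Indeed, $\hat V_2^2(L)=1/4$ is less than $1/(2(1+\rho)^4)$ whenever $(1+\rho)^4<2$. The lower bound in (8) is the corrected statement.

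## IV. An example

Let $Q=\mathrm{diag}(1,5,9)$, so that $\rho=1/2$ and $\alpha=\beta=1/4$, and let $d=2$. The table lists the impulse response $h_k$ of (2), the steady-state covariances $r_\ell=\sum_kh_kh_{k+\ell}$, and the modal contribution $\hat V_2^\infty=(r_0+r_1)/2$.

| $\lambda$ | $h_0,h_1,h_2,h_3$ | $r_0$ | $r_1$ | $\hat V_2^\infty(\lambda)$ |
|---|---|---|---|---|
| $1$ | $1,\ 1,\ 3/4,\ 1/2$ | $80/27$ | $64/27$ | $8/3$ |
| $5$ | $1,\ 0,\ -1/4,\ 0$ | $16/15$ | $0$ | $8/15$ |
| $9$ | $1,\ -1,\ 3/4,\ -1/2$ | $80/27$ | $-64/27$ | $8/27$ |

The response at $m$ has the largest magnitude and never changes sign, so averaging cancels none of it. The response at $L$ has the same magnitude but alternates in sign. Formula (7) gives $\Phi_2(1/2)=80/9-56/9=8/3$ and $\Phi_2(-1/2)=8/27$, in agreement with the table.

## V. Concluding remarks

The variance bounds of [7] follow from a termwise comparison of impulse responses, and the exact formulas follow from one derivative. The comparison applies unchanged to any fixed window with nonnegative weights. We have not considered the finite-time inequality between $V_t^t$ and $V_d^t$ in [7, Lemma 2], on which none of the theorems depends.

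## Appendix

### A. Proof of Theorem 1

*Proof:* As in [7], the triangle inequality gives $\|\mathbb E[z_d^t]\|\le\frac cd\sum_{k=t-d+1}^t\theta^k$, which equals the stated bound. ∎

### B. Proof of Theorem 2

*Proof:* We first establish the limit and the bounds. The impulse response of (2) is the real sequence with $h_{-1}=0$, $h_0=1$, and $h_k=bh_{k-1}-\beta h_{k-2}$ for $k\ge1$. Its generating function is $1/((1-\mu_1\zeta)(1-\mu_2\zeta))$, so by (4),

$$h_k=\sum_{j=0}^k\mu_1^j\mu_2^{k-j},\qquad|h_k(\lambda)|\le(k+1)\rho^k=h_k(m). \tag{9}$$

For $t\ge1$, the solution of (2) is

$$\hat x^t=\big(h_{t-1}\hat x^1-\beta h_{t-2}\hat x^0\big)+\sum_{k=0}^{t-2}h_k\hat w^{t-2-k}. \tag{10}$$

By (9), the term in parentheses tends to zero in mean square, and $\sum_kh_k^2<\infty$. Since the noise is white, $\mathbb E[\hat x^t\hat x^{t+\ell}]\to\sum_kh_kh_{k+\ell}$ for each $\ell\ge0$. Expanding the square of the average gives

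$$\hat V_d^\infty(\lambda)=\frac1{d^2}\sum_{i,j=1}^dr_{|i-j|},\qquad r_\ell:=\sum_{k\ge0}h_kh_{k+\ell}. \tag{11}$$

By (9), every product $h_kh_{k+\ell}$ is largest at $\lambda=m$. Hence $0\le\hat V_d^\infty(\lambda)\le\hat V_d^\infty(m)$, and (5) yields (6).

It remains to evaluate (11) at a double root $s=\pm\rho$, where $h_k=(k+1)s^k$. Shifting the summation index in $s^2r_\ell$ gives, for $|s|<1$,

$$\begin{aligned}
(1-s^2)\,r_\ell&=\sum_{k\ge0}\big[(k+1)(k+\ell+1)-k(k+\ell)\big]s^{2k+\ell}\\
&=\sum_{k\ge0}(2k+\ell+1)\,s^{2k+\ell}=\Big(\frac{s^{\ell+1}}{1-s^2}\Big)'.
\end{aligned} \tag{12}$$

Insert this into (11) and use the geometric sum

$$\sum_{i,j=1}^ds^{|i-j|}=2\sum_{i=1}^d\frac{1-s^i}{1-s}-d=\frac{d\,(1+s)}{1-s}-\frac{2s(1-s^d)}{(1-s)^2}.$$

The result is

$$\begin{aligned}
d^2(1-s^2)\,\hat V_d^\infty&=\Big(d\,\frac{s}{(1-s)^2}-(1-s^d)\,\frac{2s^2}{(1-s)^3(1+s)}\Big)'\\
&=\frac{d\,(1+s)}{(1-s)^3}+\frac{2d\,s^{d+1}}{(1-s)^3(1+s)}-(1-s^d)\,\frac{4s(1+s+s^2)}{(1-s)^4(1+s)^2}.
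\end{aligned}$$

Division by $d^2(1-s^2)$ gives (7). ∎

### C. Proof of Corollary 1

*Proof:* At $\lambda=m$, we have $h_{k+\ell}\ge\rho^\ell h_k\ge0$, so $r_\ell\ge\rho^\ell r_0$. The Cauchy–Schwarz inequality gives $r_\ell\le r_0$. Since $m$ makes the largest modal contribution, (5) and (11) imply

$$\rho^{d-1}r_0\le V_d^\infty\le n\,r_0 .$$

By (12), $r_0=(1+\rho^2)/(1-\rho^2)^3$. The claim follows from $1-\rho=2/(\sqrt\kappa+1)$. ∎

### D. Proof of Theorem 3

The limit is the familiar Polyak–Ruppert variance [5]. We obtain it from the step response, which is also used in [8].

*Proof:* Let $g_k:=h_0+\dots+h_k$. Summing (10) over the first $t$ iterates gives

$$\sum_{\tau=1}^t\hat x^\tau=e^t+\sum_{k=0}^{t-2}g_k\hat w^{t-2-k},$$

where the contribution $e^t$ of the initial state is bounded in mean square by (9). The noise term has second moment $S_t:=\sum_{k=0}^{t-2}g_k^2$, and

$$g_k\to\frac1{(1-\mu_1)(1-\mu_2)}=\frac1{1-b+\beta}=\frac1{\alpha\lambda}.$$

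Thus $S_t/t\to1/(\alpha\lambda)^2$. By the Cauchy–Schwarz inequality, $t^2\hat V_t^t=S_t+O(\sqrt t)$, which proves the limit. The two expansions follow from $\alpha m=(1-\rho)^2$ and $\alpha L=(1+\rho)^2$.

For a zero initial state, $t^2\hat V_t^t=S_t$. By (9), $|g_k|\le(1-\rho)^{-2}$, which gives the upper bound in (8). For the lower bound, sum the recursion for $h_k$ to obtain

$$g_k-bg_{k-1}+\beta g_{k-2}=1,\qquad k\ge0,$$

with $g_{-1}=g_{-2}=0$. The triangle inequality for the Euclidean norm over $0\le k\le t-2$ now gives

$$\sqrt{t-1}\le(1+|b|+\beta)\sqrt{S_t}\le(1+\rho)^2\sqrt{S_t}.$$

This is the lower bound in (8). ∎
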